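# Sorting-free projection onto arbitrarily many top-$k$-sum constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact projection of a vector in $\mathbb R^n$ onto the intersection of $m$ top-$k$-sum constraints with arbitrary levels, budgets and scenario probabilities. The known specialized methods treat one constraint, or budgets that describe a permutahedron. We give a deterministic algorithm that takes unsorted input and uses $O((n+m^5)\log(m+1))$ operations in the worst case. A matching lower bound shows that it is optimal whenever $m^5=O(n)$. A second algorithm uses $O(nm^2\log n)$ operations for every $m\le n$. The obstacle is that the solution path, which has $O(n)$ pieces for one constraint, can have $2^{m-1}$ pieces for $m$ constraints. We show that each new constraint folds the previous path back on itself, so that the whole path can be constructed in compressed form.

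## 1 Introduction

Our subject is the projection onto several top-$k$-sum constraints at once:

$$
\min_{x\in\mathbb R^n}\ \frac12\sum_{q=1}^n p_q(x_q-a_q)^2
\quad\text{subject to}\quad \mathrm T_{(k_j)}(x)\le r_j,\quad j=1,\dots,m. \tag{1.1}
$$

The data are a vector $a$, masses $p_q>0$, levels $0<k_j\le\sum_qp_q$ and budgets $r_j\in\mathbb R$, with $1\le m\le n$. The constraint functions are

$$
\mathrm T_{(k)}(x):=\max\Big\{\sum_q y_qx_q:\ 0\le y\le p,\ \sum_qy_q=k\Big\}
=\min_{t\in\mathbb R}\Big\{kt+\sum_qp_q(x_q-t)_+\Big\}.
$$

For unit masses and integer $k$, this is the sum of the $k$ largest entries. For a probability vector $p$, the ratio $\mathrm T_{(k)}(x)/k$ is the conditional value at risk (CVaR) with tail probability $k$ [20]. CVaR limits at several levels are used to shape loss distributions in portfolio selection [14] and dose distributions in radiotherapy [21]. They also define the acceptance set of an adjusted expected shortfall with a step profile [4].

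The case of one constraint and unit masses has been studied intensively. After sorting, the method of Wu et al. [25] takes $O(k(n-k))$ operations, and those of Roth and Cui [22] and Luxenberg et al. [16] take $O(n)$. Pan and Yan [19] observed that the sort then dominates the cost. They avoid it by intersecting two monotone curves. Their algorithm is linear in experiments, and its proved worst-case bound is $O((n+k)n^2)$. Davis [6] and Wu and Ding [26] treat more general problems that still have a single budget.

For several constraints, fast algorithms are known in special cases. If the budgets are the partial sums of a nonincreasing vector, the problem reduces to isotonic regression, as does projection onto a permutahedron [15]. Bounds on partial sums in a *prescribed* order give a nested resource allocation problem [12], but its solution need not respect that order. For unit masses, the general theorem of Granot and Skorin-Kapov [11] gives a polynomial operation count after sorting. Multidimensional search solves related separable problems in linear time [18], with a constant exponential in the number of coupling constraints.

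We solve (1.1) with no assumption on the masses, levels or budgets. Theorem 1 gives an algorithm with $O(nm^2+(nm+m^3)\log n)$ operations. Theorem 2, our main result, removes the sort and gives

$$
O\big((n+m^5)\log(m+1)\big)
$$

operations. Theorem 3 shows that $\Omega(n\log(m+1))$ operations are necessary. The complexity of (1.1) is therefore $\Theta(n\log(m+1))$ for $m=O(n^{1/5})$. To our knowledge, no bound of the form $O(n\log m)+\operatorname{poly}(m)$ was known, even for unit masses. The pivoting method of [22] and the method of [16] trace the solution as the budget tightens. Theorem 4 shows that when $m$ CVaR limits tighten at a common rate, the solution can pass through all $2^m$ sets of tight constraints.

The new ingredients are a folding identity for the solution path (Lemmas 2 and 3) and a progress guarantee for averaged instances (Lemma 5). They build on the description in [19] of the solution for $m=1$ by two thresholds that cut off equal areas. We store the path in persistent balanced trees [7], much as in grammar compression [23]. A related compression of an exponentially large map appears in [8]. The outer loops of the sorting-free algorithm are deterministic versions of Clarkson's two sampling schemes [5]; see also [3, 10].

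Section 2 analyzes the Karush–Kuhn–Tucker (KKT) conditions. Section 3 presents the algorithms and their complexity, and Section 4 proves the lower bounds. Preprocessing and the derivation of the KKT conditions are in Appendix A.

**Notation.** We write $v_+=\max\{v,0\}$ and $\mathbf 1$ for the all-ones vector. We put $P_q=\sum_{h\le q}p_h$ and $S_q(x)=\sum_{h\le q}p_hx_h$, with $P_0=S_0=0$. The solution of (1.1) is $x^\star$. Complexity is measured on a real RAM, where arithmetic operations and comparisons have unit cost.

## 2 KKT conditions analysis

Section 2.1 introduces the solution path, and Section 2.2 determines how it changes when a constraint is added. Section 2.3 gives conditions that do not require the sorted order.

### 2.1 KKT conditions

We index the entries so that $a_1\ge\dots\ge a_n$. This is only notation, and the sorting-free algorithm does not compute this order. By Appendix A, after $O(n\log(m+1))$ operations we may assume the following.

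- **(A1)** There are integers $0=n_0<n_1<\dots<n_m<n_{m+1}=n$ with $P_{n_j}=k_j$ for $j\le m$. We know which entries form each *group* $J_j=\{n_{j-1}+1,\dots,n_j\}$.
- **(A2)** The ratios $\rho_j=r_j/k_j$ are strictly decreasing.

Put $k_0=r_0=0$. Let $x^j(s)$ be the projection of $a+s\mathbf 1$ onto the first $j$ constraints. It is continuous and piecewise linear in $s$, with $x^0(s)=a+s\mathbf 1$ and $x^\star=x^m(0)$.

As shown in Appendix A, $x=x^j(s)$ if and only if $x$ is nonincreasing and there are $\lambda_1,\dots,\lambda_j\ge0$ such that

$$
S_{n_i}(x)\le r_i\ \text{ for } i\le j,\ \text{ with equality if }\lambda_i>0, \tag{2.1}
$$

$$
\nu_q:=S_q(x)-S_q(a)-sP_q+\sum_{i\le j}\lambda_i\min\{P_q,k_i\}\ge0,
\ \text{ with equality if } q=n \text{ or } x_q>x_{q+1}. \tag{2.2}
$$

Define

$$
c_j(s)=S_n(a)+sP_n-S_n(x^j(s)),\qquad A_q(s,c)=S_q(a)+sP_q-c .
$$

Thus $c_j(s)$ is the total amount removed by the projection. The equation $\nu_n=0$ gives $c_j(s)=\sum_i\lambda_ik_i$, and hence

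$$
\nu_q=S_q(x^j(s))-A_q(s,c_j(s))\qquad(q\ge n_j). \tag{2.3}
$$

For very negative $s$ we have $x^j(s)=a+s\mathbf 1$. For $j\ge1$ and large $s$ we have $x^j(s)=\rho_j\mathbf 1$. Indeed, take $\lambda_j=(S_n(a)+(s-\rho_j)P_n)/k_j$ and all other multipliers zero. Then $\nu_n=0$, and the coefficient of $s$ in $\nu_q$ is positive for $1\le q<n$.

By (A2), the number

$$
\theta_j=\min\{s:\ S_{n_j}(x^{j-1}(s))\ge r_j\}
$$

therefore exists. Put $t_j(s)=x^j_{n_j}(s)$.

**Lemma 1.** *Let $1\le j\le m$.*

1. *We have $x^j(s)=x^{j-1}(s)$ for $s\le\theta_j$. Constraint $j$ is tight at $x^j(s)$ if and only if $s\ge\theta_j$.*
2. *For $s\ge\theta_j$, the first $n_j$ entries of $x^j(s)$ depend only on $t_j(s)$, and $x^j_q(s)=\min\{a_q+s,t_j(s)\}$ for $q>n_j$. Both $t_j(s)$ and $s-t_j(s)$ are nondecreasing on $[\theta_j,\infty)$.*
3. *The functions $S_{n_j}(x^j(s))$ and $x^j_q(s)$, $q>n_j$, are nondecreasing on $\mathbb R$.*

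*Proof.* Part 3 is trivial for $j=0$. Assume it for $j-1$. Then $S_{n_j}(x^{j-1}(s))$ is nondecreasing. Part 1 follows, because a constraint that is slack at the solution can be deleted.

For part 2, let $V(t)$ be the minimum of $\frac12\sum_{q\le n_j}p_q(x_q-a_q)^2$ subject to

$$
x_1\ge\dots\ge x_{n_j}\ge t,\qquad S_{n_i}(x)\le r_i\ \ (i<j),\qquad S_{n_j}(x)=r_j .
$$

The function $V$ is convex and is finite exactly for $t\le\rho_j$. The minimizing vector is unique. Because $S_{n_j}(x)$ is fixed, replacing $a$ by $a+s\mathbf 1$ changes this objective only by a constant.

The best choice of the remaining entries below $t$ is $\min\{a_q+s,t\}$. Its cost is $Z(s-t)$, where $Z(v)=\frac12\sum_{q>n_j}p_q(a_q+v)_+^2$. For $s\ge\theta_j$, every minimizer $t$ of

$$
\Phi(t,s)=V(t)+Z(s-t)
$$

thus yields $x^j(s)$, and $t_j(s)$ is the largest minimizer.

Monotonicity follows from the exchange argument of Topkis [24]. Let $\delta>0$, $t=t_j(s)$ and $t'=t_j(s+\delta)$. If $t'<t$, convexity of $Z$ gives

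$$
\Phi(t',s)+\Phi(t,s+\delta)\le\Phi(t,s)+\Phi(t',s+\delta).
$$

Then $t$ also minimizes $\Phi(\cdot,s+\delta)$, contradicting the maximality of $t'$. If $t'>t+\delta$, convexity of $V$ gives

$$
\Phi(t'-\delta,s)+\Phi(t+\delta,s+\delta)\le\Phi(t,s)+\Phi(t',s+\delta),
$$

contradicting the maximality of $t$. Hence $t\le t'\le t+\delta$. Part 3 follows from parts 1 and 2 and the induction hypothesis. ∎

For $e\ge0$, let $U_j(e)$ and $L_j(e)$ be the unique numbers $u\ge a_{n_j}$ and $l\le a_{n_j+1}$ with

$$
\sum_{q\le n_j}p_q(u-a_q)_+=e=\sum_{q>n_j}p_q(a_q-l)_+ . \tag{2.4}
$$

This is the equal-area relation of [19]. Both functions are continuous and piecewise linear, with at most $n$ pieces.

Put $E_j(s,c)=r_j-A_{n_j}(s,c)$. For $s\ge\theta_j$, Lemma 1 gives

$$
e_j(s):=E_j(s,c_j(s))=\sum_{q>n_j}p_q\big(a_q+s-t_j(s)\big)_+, \tag{2.5}
$$

$$
x^j_q(s)=s+\min\{a_q,L_j(e_j(s))\}\qquad(q>n_j). \tag{2.6}
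$$

Consequently,

$$
\Gamma_j=\{(t_j(s),e_j(s)):s\ge\theta_j\}
$$

is a polygonal curve along which both coordinates are nondecreasing. It ends with a ray on the line $t=\rho_j$.

### 2.2 Adding one constraint

Fix $j$, and let $(t^0,e^0)=(t_j(\theta_j),e_j(\theta_j))$ be the first point of $\Gamma_j$. For $0\le i<j$ put

$$
\tau_i=\frac{r_j-r_i}{k_j-k_i},\qquad \alpha_i=\max\{t^0,\tau_{i+1},\dots,\tau_{j-1}\}.
$$

Here $\tau_0=\rho_j$, and $\tau_i<\rho_j$ for $i\ge1$. Call $i$ *relevant* if $\alpha_i<\tau_i$. A number $t\ge t^0$ lies in $[\alpha_i,\tau_i)$ exactly when $i$ is the largest index with $\tau_i>t$. So the intervals $[\alpha_i,\tau_i)$ of the relevant indices partition $[t^0,\rho_j)$, and they occur in decreasing order of $i$.

Let

$$
\ell_t(q)=r_j+t(P_q-k_j),\qquad
M_i(s,t)=\max_{q\ge n_i}\big\{S_q(x^i(s))-\ell_t(q)\big\}.
$$

The equation $M_i(s,t)=0$ says that the line of slope $t$ through $(k_j,r_j)$ supports the partial sums of $x^i(s)$ from index $n_i$ onward. Such a contact produces a solution with $j$ constraints.

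**Lemma 2.** *Let $t\in[\alpha_i,\tau_i)$ and $M_i(s,t)=0$. Put $y=x^i(s)$ and $e=E_j(s,c_i(s))$.*

1. *We have $y=x^{j-1}(s)$, and the maximum defining $M_i(s,t)$ is attained at some index $d$ with $n_i<d<n_j$.*
2. *We have $e\ge0$ and $t=s+U_j(e)$. If $t>t^0$, then $e>0$.*
3. *The shift $s^+=t-L_j(e)$ satisfies $s^+\ge\theta_j$, $t_j(s^+)=t$ and $e_j(s^+)=e$. Moreover, $x^j_q(s^+)=\max\{y_q,t\}$ for $q\le n_j$.*

*Proof.* For $i<h\le j$ we have $S_{n_h}(y)\le\ell_t(n_h)\le r_h$. Thus $y$ satisfies the first $j$ constraints, and $y=x^{j-1}(s)$.

We claim that $y_{n_j}\le t^0$. For $s\le\theta_j$ this follows from Lemma 1(3). For $s>\theta_j$, the function $S_{n_j}(x^{j-1}(\cdot))$ equals $r_j$ throughout $[\theta_j,s]$. It is the sum of the nondecreasing functions $S_{n_{j-1}}(x^{j-1}(\cdot))$ and $p_qx_q^{j-1}(\cdot)$, $q\in J_j$. Each is therefore constant there, and $y_{n_j}=t^0$.

The sequence $S_q(y)-\ell_t(q)$ has increments $p_q(y_q-t)$. It is negative at $q=n_i$, because $t<\tau_i$. Hence the last index $d$ with $y_d>t$ exists, exceeds $n_i$, and satisfies $S_d(y)=\ell_t(d)$. The claim gives $d<n_j$. This proves part 1.

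By Lemma 1, there is $t'\in(-\infty,\infty]$ with $y_q=\min\{a_q+s,t'\}$ for $q>n_i$. Since $t'\ge y_d>t$, we have $y_q=a_q+s$ for $q>d$. Also $a_q+s\ge y_d>t$ for $q\le d$. With $u=t-s\ge a_{n_j}$, it follows that

$$
\sum_{q\le n_j}p_q(u-a_q)_+=\sum_{d<q\le n_j}p_q(t-y_q)=r_j-S_{n_j}(y)=e .
$$

The last equality uses $y_q=a_q+s$ for $q>n_j$. This proves part 2, since $y_{n_j}\le t^0$.

For part 3, put $l=L_j(e)$ and define the nonincreasing vector

$$
x_q=\begin{cases}y_q,&q\le d,\\ t,&d<q\le n_j,\\ \min\{a_q+s^+,t\},&q>n_j.\end{cases}
$$

Keep the multipliers $\lambda_1,\dots,\lambda_i$ of $y$. Set $\lambda_h=0$ for $i<h<j$, and $\lambda_j=u-l=s^+-s\ge0$.

The first $i$ constraints have the same values at $x$ and $y$. For $n_i\le q\le n_j$ we have $S_q(x)\le\ell_t(q)$, with equality when $q\ge d$. So (2.1) holds and constraint $j$ is tight.

Let $\nu^y$ be the vector (2.2) of $y$. The corresponding vector for $x$ and $s^+$ satisfies

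$$
\nu_q=\nu^y_q+S_q(x)-S_q(y)\ge0\qquad(q\le n_j).
$$

If $q<n_j$ and $x_q>x_{q+1}$, then $q\le d$ and $y_q>y_{q+1}$, so $\nu_q=\nu_q^y=0$. By (2.3), $\nu_{n_j}=e$. Therefore

$$
\nu_q=\sum_{h>q}p_h(a_h-l)_+\qquad(q\ge n_j).
$$

This vanishes for $q=n$. It also vanishes if $x_q>x_{q+1}$, because then $a_{q+1}<l$. Hence $x=x^j(s^+)$. Lemma 1(1) gives $s^+\ge\theta_j$, and (2.5) gives $e_j(s^+)=e$. ∎

For $t\le\tau_i$, the function $M_i(\cdot,t)$ is continuous and nondecreasing. It is nonpositive for very negative $s$, and its term $q=n_j$ is positive for large $s$. We can therefore define

$$
\sigma_i(t)=\max\{s:M_i(s,t)\le0\},\qquad I_i=[\sigma_i(\tau_i),\sigma_i(\alpha_i)].
$$

The next lemma says that $\Gamma_j$ is assembled from reversed copies of disjoint parts of the previous path.

**Lemma 3.**

1. *The intervals $I_i$ of the relevant indices have disjoint, nonempty interiors. As $s$ decreases through $I_i$, the point*
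$$
\big(s+U_j(e),\,e\big),\qquad e=E_j(s,c_{j-1}(s)), \tag{2.7}
$$
*moves monotonically along $\Gamma_j$ from $t=\alpha_i$ to $t=\tau_i$.*
2. *The curve $\Gamma_j$ consists of $(t^0,e^0)$, these arcs in decreasing order of $i$, and the final ray. Consecutive parts are joined by segments, possibly trivial, on which $t$ is constant.*
3. *Let $s\ge\theta_j$ and $t=t_j(s)$. Then $t=s+L_j(e_j(s))$ if $e_j(s)>0$, and $t=t^0$ otherwise. For $q\le n_j$,*
$$
x^j_q(s)=\begin{cases}\max\{x^i_q(\sigma_i(t)),\,t\},&t\in[\alpha_i,\tau_i),\\ \rho_j,&t=\rho_j.\end{cases} \tag{2.8}
$$

*Proof.* Let $i$ be relevant. By Lemma 1(3), the continuous function

$$
\varphi(s)=\min_{n_i\le q<n_j}\frac{r_j-S_q(x^i(s))}{k_j-P_q}
$$

is nonincreasing. Under the hypotheses of Lemma 2, part 1 of that lemma gives $t=\varphi(s)$. In particular $\varphi(\sigma_i(\alpha_i))=\alpha_i$. The definition of $\sigma_i$ gives $\varphi(\sigma_i(\tau_i))\ge\tau_i$. Hence $\sigma_i(\tau_i)<\sigma_i(\alpha_i)$.

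Let $\sigma_i(\tau_i)<s\le\sigma_i(\alpha_i)$. Then $M_i(s,\alpha_i)\le0<M_i(s,\tau_i)$, so $M_i(s,t)=0$ for some $t\in[\alpha_i,\tau_i)$. By Lemma 2, $c_i(s)=c_{j-1}(s)$, and (2.7) is a point of $\Gamma_j$ with first coordinate $t=\varphi(s)$. Its second coordinate is $\sum_{q\le n_j}p_q(\varphi(s)-s-a_q)_+$, which is also nonincreasing in $s$. By continuity, the left endpoint of $I_i$ gives a point of $\Gamma_j$ with $t=\tau_i$.

Formula (2.7) does not involve $i$, and the ranges $[\alpha_i,\tau_i)$ are disjoint. So the interiors of the $I_i$ are disjoint. This proves part 1.

The last point of each arc is a limit of points with smaller $t$. It is thus the lowest point of $\Gamma_j$ with $t=\tau_i$. The next arc, or the final ray, has the same starting value of $t$. Part 2 now follows from the monotonicity of $\Gamma_j$.

If $e_j(s)>0$, then (2.5) gives $t=s+L_j(e_j(s))$. If $t>t^0$, choose $t'\in(t^0,t)$. Lemma 2 supplies a point $(t',e')\in\Gamma_j$ with $e'>0$, so $e_j(s)>0$. The first case of (2.8) follows from Lemma 2(3) and Lemma 1(2). In the second case the first $n_j$ entries have both minimum and weighted mean $\rho_j$. ∎

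### 2.3 Relaxed KKT conditions

We now express optimality for (1.1) through $2m$ thresholds. Consider $z=(\lambda,\xi)$ with $\lambda\in\mathbb R_+^m$ and $\xi_1\ge\dots\ge\xi_m$. Put $\xi_0=\infty$, $\xi_{m+1}=-\infty$ and $w_j=\sum_{i\ge j}\lambda_i$. Define

$$
x_q(z)=\min\big\{\xi_{j-1},\max\{\xi_j,\,a_q-w_j\}\big\}\qquad(q\in J_j). \tag{2.9}
$$

For $1\le j\le m$, attach the threshold $u_j=\xi_j+w_j$ to $J_j$ and the threshold $l_j=\xi_j+w_{j+1}$ to $J_{j+1}$. Put $\zeta_0=0$ and

$$
\eta_j=\sum_{q\in J_j}p_q(u_j-a_q)_+,\qquad \zeta_j=\sum_{q\in J_{j+1}}p_q(a_q-l_j)_+ . \tag{2.10}
$$

We call $z$ a *certificate* if

$$
S_{n_j}(a)+\sum_{i\le j}\big(\eta_i-\zeta_{i-1}-w_i(k_i-k_{i-1})\big)\le r_j
\ \text{ for } j\le m,\ \text{ with equality if }\lambda_j>0, \tag{2.11}
$$

$$
\sum_{j=1}^m(\eta_j-\zeta_j)(\xi_j'-\xi_j)\ge0\quad\text{for all }\xi_1'\ge\dots\ge\xi_m'. \tag{2.12}
$$

These conditions do not refer to the order within a group.

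**Lemma 4.** *The pair $z$ is a certificate if and only if $\lambda$ is a multiplier for $x^\star$ in (2.1)–(2.2) and $\xi_j\in[x^\star_{n_j+1},x^\star_{n_j}]$ for all $j$. In that case $x(z)=x^\star$.*

*Proof.* The left side of (2.11) is $S_{n_j}(x(z))$, so (2.11) is (2.1) for $x(z)$. Up to a constant, the Lagrangian with multiplier $\lambda$ is

$$
\frac12\sum_j\sum_{q\in J_j}p_q(x_q-a_q+w_j)^2 .
$$

The nonincreasing vector $x(z)$ minimizes it over the box $\xi_j\le x_q\le\xi_{j-1}$, $q\in J_j$. The minimum is a convex differentiable function of $\xi$, with partial derivatives $\eta_j-\zeta_j$. Every nonincreasing vector lies in some such box.

Thus (2.12) says that $x(z)$ minimizes the Lagrangian over all nonincreasing vectors, which is (2.2). This proves necessity and $x(z)=x^\star$.

Conversely, suppose that $\lambda$ is a multiplier and the box contains $x^\star$. The Lagrangian at $x(z)$ is then at most its value at $x^\star$. Uniqueness gives $x(z)=x^\star$, so both conditions hold. ∎

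The certificates form a nonempty polyhedron. The *canonical* certificate $z^\star$ is the one that minimizes $(\lambda_m,\dots,\lambda_1,-\xi_1,\dots,-\xi_m)$ lexicographically. By convexity, a certificate is canonical as soon as it is lexicographically minimal in a neighborhood of itself.

Let $R_0=\{n_0,\dots,n_{m+1}\}$ and $R_0\subseteq R\subseteq\{0,\dots,n\}$. Consecutive elements $q<q'$ of $R$ are the *endpoints* of a *bucket* $\{q+1,\dots,q'\}$. The integers strictly between $q$ and $q'$ are its *interior ranks*. Replace each bucket by one entry with its total mass and its weighted mean value. This *averaged instance* satisfies (A1)–(A2) and has the same sums $S_{n_j}(a)$. Let $z(R)$ be its canonical certificate.

A threshold $v$ attached to $J_j$ has two *cuts* in $R\cap[n_{j-1},n_j]$. The first separates the buckets of $J_j$ with mean $>v$ from the others. The second does the same for mean $\ge v$. Thus each $z$ has at most $4m$ cuts.

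Let $\mathcal V(R)$ be the set of interior ranks of those buckets that have a cut of $z(R)$ as an endpoint. There are at most $8m$ such buckets.

**Lemma 5.** *There is a set $\mathcal B$ of at most $12m$ ranks, independent of $R$, with the following property. If $\mathcal V(R)=\emptyset$, then $z(R)=z^\star$. Otherwise $\mathcal V(R)\cap\mathcal B\ne\emptyset$.*

*Proof.* Suppose that a threshold $v$ attached to $J_j$ has cuts $q^-\le q^+$. For $v'$ near $v$, the sum of mass times $(\text{mean}-v')_+$ over the buckets of $J_j$ is

$$
S_{q^-}(a)-S_{n_{j-1}}(a)-v'(P_{q^-}-k_{j-1})+(P_{q^+}-P_{q^-})(v-v')_+ .
$$

This depends on $R$ only through the cuts. The same holds for the sum with $(v'-\text{mean})_+$. So if every threshold of $z$ has the same cuts in $R$ and in $R'$, the two certificate sets agree near $z$. In that case

$$
z=z(R)\iff z=z(R'). \tag{2.13}
$$

Now suppose that $R'\supseteq R$ avoids $\mathcal V(R)$. The buckets next to the cuts of $z(R)$ remain buckets of $R'$. Since bucket means are nonincreasing, the cuts do not move, and $z(R')=z(R)$. If $\mathcal V(R)=\emptyset$, we may take $R'=\{0,\dots,n\}$ and obtain $z(R)=z^\star$.

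Let $\mathcal B$ consist of the cuts of $z^\star$ in $\{0,\dots,n\}$ and their immediate neighbors. Suppose that $\mathcal V(R)\cap\mathcal B=\emptyset$, and put $R'=R\cup\mathcal B$. By the preceding paragraph, $z(R')=z(R)$, with the same cuts. Since $R'$ contains the true cuts of $z^\star$, these are also its cuts in $R'$. Hence (2.13) gives $z(R')=z^\star$.

The cuts of $z(R)$ in $R$ are therefore the true cuts. If a bucket next to such a cut $q$ had an interior rank, then $q-1$ or $q+1$ would lie in $\mathcal V(R)\cap\mathcal B$. Thus $\mathcal V(R)=\emptyset$. ∎

## 3 Projection by path folding

Sections 3.1 and 3.2 treat sorted input. Section 3.3 removes the sort, and Section 3.4 counts the operations.

### 3.1 Calculating $c_j(s)$

We represent the graph of $c_j$ by its sequence of vertices and its two unbounded edges. Starting from $c_0\equiv0$, we apply the following procedure for $j=1,\dots,m$.

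**Algorithm 1 (Folding).** *Input:* the graphs of $c_0,\dots,c_{j-1}$. *Output:* the graph of $c_j$.

1. Find $\theta_j$, $t^0=x^{j-1}_{n_j}(\theta_j)$ and $e^0=E_j(\theta_j,c_{j-1}(\theta_j))$.
2. For each relevant $i$, find the endpoints of $I_i$.
3. For each relevant $i$, copy the graph of $c_{j-1}$ over $I_i$ and reverse it. Apply $(s,c)\mapsto(s,E_j(s,c))$, followed by $(s,e)\mapsto(s+U_j(e),e)$.
4. Concatenate $(t^0,e^0)$, these arcs in decreasing order of $i$, and the ray on $t=\rho_j$.
5. Apply $(t,e)\mapsto(t-L_j(e),e)$, followed by the inverse of $(s,c)\mapsto(s,E_j(s,c))$.
6. Append the result to the graph of $c_{j-1}$ over $(-\infty,\theta_j]$.

By Lemma 3, Step 4 produces $\Gamma_j$, and Step 5 produces the graph of $c_j$ over the closure of $\{s\ge\theta_j:e_j(s)>0\}$. If this set starts after $\theta_j$, then $E_j(s,c_j(s))=0$ in between. The missing part is thus the straight edge created in Step 6. Lemma 1(1) accounts for $s\le\theta_j$.

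### 3.2 Implementation

**Storage.** The copied intervals have disjoint interiors. The ranges of $e$ on the arcs also have disjoint interiors, so Steps 3 and 5 cross $O(n)$ breakpoints of $U_j$ and $L_j$. The number $N_j$ of vertices therefore satisfies $N_j\le2N_{j-1}+O(n)$. Hence $N_j=O(2^jn)$.

We keep each vertex sequence at the leaves of an AVL tree, whose height is

$$
H=O(m+\log n).
$$

A node records the first and last points of its subtree. It also carries an affine map and a reversal bit, both applying to the entire subtree. Nodes are never modified, so subtrees can be shared. To descend from a node, we copy its two children and compose its map and bit into theirs.

Copying, reversing or affinely mapping a sequence now takes $O(1)$ operations. The usual AVL split and join take $O(H)$. A monotone condition can be located on one edge by testing $O(H)$ vertices.

The two nonlinear maps in Algorithm 1 act on sequences along which $e$ is monotone. We cut the sequence at each breakpoint of $U_j$ or $L_j$ that it crosses, inserting a vertex there. We then map each part affinely and rejoin the parts. Steps 3–6 thus cost $O(nH)$.

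**Step 1.** Given $(s,c_{j-1}(s))$, let $i$ be the largest index below $j$ with $\theta_i\le s$, or $0$ if there is none. Then $x^{j-1}(s)=x^i(s)$ and $S_{n_i}(x^i(s))=r_i$. Formula (2.6), or $x^0(s)=a+s\mathbf 1$, gives $S_{n_j}(x^{j-1}(s))$ in $O(n)$ operations.

This function is nondecreasing, so a tree search finds the edge containing $\theta_j$. The index $i$ is constant inside that edge, because it changes only at vertices created in Step 6. On the edge, the function has at most $n$ breakpoints, determined by those of $L_i$. A binary search among them finds $\theta_j$. The total cost is $O(nH)$.

**Step 2.** For $t\le\tau_i$ we claim that

$$
M_i(s,t)\le0\iff A_q(s,c_i(s))\le\ell_t(q)\ \text{ for all }q\ge n_i. \tag{3.1}
$$

The forward implication follows from (2.3). If $M_i(s,t)>0$, let $q$ be the last maximizing index. Then $q>n_i$ and $x^i_q(s)\ge t$. Moreover, either $q=n$ or $x^i_{q+1}(s)<t$. Thus $\nu_q=0$, and the right side of (3.1) fails at $q$.

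At a vertex of the graph of $c_i$, we test (3.1) in $O(\log n)$ operations by locating $t-s$ among the $a_q$. On one edge, (3.1) is a system of $O(n)$ linear inequalities in $s$. So each value $\sigma_i(t)$ costs $O(H\log n+n)$.

**Recovering the solution.** To compute $x^j(s)$, replace $j$ by the largest index $j'\le j$ with $\theta_{j'}\le s$. If there is none, return $a+s\mathbf 1$. Otherwise read $c_j(s)$ from its tree, obtain $t_j(s)$ from Lemma 3(3), and apply (2.6) and (2.8). This makes at most one recursive call, with a smaller index. The total cost is $O(m(H\log n+n))$.

**Recovering the canonical certificate.** Given $x^\star$, set $\xi_j=x^\star_{n_j}$. To find $\lambda$, introduce the planar unknowns $v_j=(w_j,\sum_{i<j}\lambda_ik_i)$. They satisfy

$$
v_1\in\mathbb R\times\{0\},\qquad v_{j+1}=v_j+\lambda_j(-1,k_j),\qquad v_{m+1}=(0,\,S_n(a)-S_n(x^\star)).
$$

Here $\lambda_j\ge0$, and $\lambda_j=0$ if constraint $j$ is slack. For $q\in J_j$, condition (2.2) is a linear equation or inequality in $v_j$ alone.

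Let $\Pi_j$ be the set of values of $v_j$ compatible with the first $j$ groups. It is a convex polygon, possibly unbounded or degenerate. To obtain $\Pi_{j+1}$, add the ray $\mathbb R_+(-1,k_j)$ if constraint $j$ is tight, and then impose the conditions of $J_{j+1}$. Each operation adds $O(1)$ edges, so all these polygons cost $O(n^2)$.

For $j=m,\dots,1$, choose the least admissible $\lambda_j$ with $v_{j+1}-\lambda_j(-1,k_j)\in\Pi_j$. This gives $z^\star$ in $O(n^2)$ further operations.

### 3.3 Avoiding the sort

We apply Sections 3.1 and 3.2 only to averaged instances with $O(m^2)$ entries. Put

$$
b=12m,\qquad K=16mb,\qquad K'=32mb(b+1),\qquad \bar n=C2^m .
$$

The absolute constant $C$ is chosen so that $\bar n\ge4(b+1)(K'+m+1)$ for all $m$.

**Algorithm 2 (Sorting-free certificate).** *Input:* the unsorted groups. *Output:* $z^\star$.

*If $n\le\bar n$*, give weight $1$ to each rank $0,\dots,n$, and repeat:

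1. Let $\Omega$ be the total weight. Form $R$ from $R_0$ by adding, for $h=1,\dots,K-1$, the first rank at which the cumulative weight reaches $h\Omega/K$.
2. Compute $z(R)$ by Sections 3.1 and 3.2.
3. If $\mathcal V(R)=\emptyset$, return $z(R)$. Otherwise double the weights on $\mathcal V(R)$.

*If $n>\bar n$*, put $R=R_0\cup\{\lfloor hn/K'\rfloor:1\le h<K'\}$. Find its buckets by selection, and repeat:

4. Compute $z(R)$ by a recursive call on the averaged instance.
5. If $\mathcal V(R)=\emptyset$, return $z(R)$. Otherwise replace $R$ by $R\cup\mathcal V(R)$.

Step 5 needs no sorting. It replaces some bucket means by the original entries, which are passed to the next call in any order. Each call may break ties within a group in any fixed way, since (2.10)–(2.12) are unaffected. Finally, (2.9) gives $x^\star$ from $z^\star$ in $O(n)$ operations.

### 3.4 Complexity analysis

**Theorem 1.** *Path folding solves (1.1) exactly in $O(nm^2+(nm+m^3)\log n)$ operations.*

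*Proof.* Sorting costs $O(n\log n)$. By Section 3.2, each of the $m$ calls of Algorithm 1 costs $O(nH+m(H\log n+n))$. This also bounds the cost of recovering $x^m(0)$. Substitute $H=O(m+\log n)$ and use $\log^2n=O(n)$. ∎

**Theorem 2.** *For unsorted input and arbitrary masses, levels and budgets, problem (1.1) can be solved exactly and deterministically in $O((n+m^5)\log(m+1))$ operations.*

*Proof.* By Lemmas 4 and 5, the output of Algorithm 2 yields $x^\star$. Let $T(n)$ be its worst-case cost on at most $n$ entries.

**The case $n\le\bar n$.** The interior ranks of a bucket have weight at most $\Omega/K$. One doubling therefore multiplies $\Omega$ by at most $1+8m/K=1+1/(2b)$. By Lemma 5, it also doubles the weight of some member of $\mathcal B$. After $\kappa$ doublings,

$$
2^{\kappa/b}\le\Omega\le(n+1)\exp\big(\kappa/(2b)\big).
$$

Since $\ln2>1/2$, there are $O(m\log n)$ rounds. This is $O(m^2)$, because $\log n=O(m)$.

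The weights form a step function with $O(m^3)$ pieces, so Steps 1 and 3 cost $O(m^3)$ per round. Each averaged instance has $O(m^2)$ entries. Its canonical certificate costs $O(m^4)$ by Theorem 1 and Section 3.2.

To form these instances we need $P_q$ and $S_q(a)$ for $Q=O(m^4)$ ranks in total. We obtain them by deferred selection [13]. Maintain a tree of median splits of the entries, with mass and weighted sum stored at each node. Split a node by linear-time selection [2] only when a query first reaches it.

At depth $d$, at most $\min\{2^d,Q\}$ nodes are split, each of size $O(n/2^d)$. All splits together cost $O(n\log(Q+1))$, and the descents cost $O(Q\log n)$. Hence

$$
T(n)=O\big(n\log(m+1)+m^5\log n\big)=O\big((n+m^5)\log(m+1)\big). \tag{3.2}
$$

For the last equality, note that $\log n=O(\log(m+1))$ if $n\le m^{10}$, and $m^5\log n=O(n)$ otherwise.

**The case $n>\bar n$.** The initial buckets cost $O(n\log K')$, and each has at most $n/K'$ interior ranks. Every enlargement of $R$ adds a new element of $\mathcal B$. There are thus at most $b$ enlargements and $b+1$ recursive calls. Each call receives at most

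$$
K'+m+1+\frac{8mbn}{K'}\le\frac{n}{2(b+1)}
$$

entries. Forming its input and finding the cuts of its output take time linear in this number, since each group has at most two thresholds. Therefore

$$
T(n)\le O(n\log(m+1))+(b+1)\,T\Big(\frac n{2(b+1)}\Big).
$$

The total size halves at each level of this recurrence. Unroll it until the argument $n'$ first lies in $(\bar n/(2b+2),\bar n]$. There $m^5=O(n')$, so (3.2) gives $T(n')=O(n'\log(m+1))$. Summing over the levels gives $T(n)=O(n\log(m+1))$. ∎

## 4 Lower bounds

### 4.1 The factor $\log m$ is necessary

We use Ben-Or's theorem [1]: there are absolute constants $C_1,C_2>0$ such that an algebraic computation tree deciding a subset of $\mathbb R^n$ with $N$ connected components has depth at least $C_1\log N-C_2n$.

**Theorem 3.** *For all $1\le m\le n$, there are fixed levels and budgets, with unit masses, for which every algebraic computation tree that computes $x^\star$ from $a$ has depth $\Omega(n\log(m+1))$.*

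*Proof.* Let $g=\lfloor n/m\rfloor$. Let $v$ contain each of $m,m-1,\dots,1$ exactly $g$ times, in this order, followed by zeros. Put $k_j=jg$ and $r_j=\mathrm T_{(k_j)}(v)$. Consider the set $\mathcal Z$ of inputs $a$ whose projection is $a/2$.

If $a\in\mathcal Z$, then $x=a/2$ is normal to the feasible polyhedron at $x$. So $x$ is the point nearest to the origin in the affine hull of the smallest face containing $x$. There are finitely many faces, and hence $\mathcal Z$ is finite.

All constraints are tight at $v$, and $v$ is the sum of the indicator vectors of $\{1,\dots,k_j\}$. Each of these is normal at $v$, so $2v\in\mathcal Z$. By symmetry, $\mathcal Z$ contains all permutations of $2v$. It thus has at least $(m!)^g$ connected components.

Given the projection, $O(n)$ further operations decide membership in $\mathcal Z$. Ben-Or's theorem proves the claim when $m$ exceeds an absolute constant. For smaller $m$, writing the output already takes $n$ operations. ∎

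### 4.2 The path can be exponentially long

The vector $x^m(s)-s\mathbf 1$ is the projection of $a$ after every CVaR limit $\rho_j$ has been lowered by $s$. The next theorem shows that this path cannot be traced piece by piece in polynomial time. Exponential paths are known for support vector machines [9] and the Lasso [17]. As in [17], our induction makes the path retrace its earlier pieces.

**Theorem 4.** *For every $m$ there is an instance with $n=2m+1$, unit masses and $k_j=2j$ in which every subset of $\{1,\dots,m\}$ is the set of tight constraints of $x^m(s)$ for some $s$. In particular, the path has at least $2^{m-1}$ linear pieces.*

*Proof.* For $m=0$ take $a=(0)$. Suppose that an instance satisfying (A1)–(A2) has been constructed for $m-1$, with a shift $s_F$ for each tight set $F$. Choose $\theta>\max_Fs_F$, and append two entries equal to $-D$.

For large $D$ and all $s\in[\min_Fs_F,\theta]$, the vector $x^{m-1}(s)$ is the old solution followed by two entries $s-D$. Put

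$$
r_m=S_{2m-1}(x^{m-1}(\theta))+\theta-D .
$$

Then (A2) holds for large $D$. By Lemma 1(3), $\theta_m=\theta$ and $t^0=\theta-D$. So the tight set at $s_F$ is still $F$.

Put $y=x^{m-1}(s_F)$ and $t=r_m-S_{2m-1}(y)\ge t^0$. As $D\to\infty$,

$$
t=-D+O(1),\qquad \tau_{m-1}=-D/2+O(1).
$$

For large $D$ we therefore have $t\in[\alpha_{m-1},\tau_{m-1})$ and $y_{2m-1}>t\ge y_{2m}$. It follows that $M_{m-1}(s_F,t)=0$. Lemma 2 gives a point of the new path that agrees with $y$ in the first $2m-1$ entries and makes constraint $m$ tight. Its tight set is $F\cup\{m\}$, which completes the induction.

The tight set is constant in the interior of a linear piece. A path with $N$ pieces thus has at most $2N-1$ tight sets. ∎

## 5 Conclusion

Projection onto $m$ arbitrary top-$k$-sum constraints has complexity $\Theta(n\log(m+1))$ for $m=O(n^{1/5})$, and it takes $O(nm^2\log n)$ operations for every $m\le n$. Both bounds hold although the solution path can be exponentially long. They are worst-case operation counts: we have not optimized the constants, and we report no experiments. It remains open whether a nearly linear bound holds when $m$ is comparable to $n$.

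## References

1. M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
2. M. Blum, R. Floyd, V. Pratt, R. Rivest, R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.* 7, 1973.
3. H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.
4. M. Burzoni, C. Munari, R. Wang. Adjusted Expected Shortfall. arXiv:2007.08829.
5. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
6. D. Davis. An $O(n\log(n))$ algorithm for projecting onto the ordered weighted $\ell_1$ norm ball. arXiv:1505.00870.
7. J. Driscoll, N. Sarnak, D. Sleator, R. Tarjan. Making data structures persistent. *J. Comput. Syst. Sci.* 38, 1989.
8. M. Dror, A. Efrat, A. Lubiw, J. Mitchell. Touring a sequence of polygons. *STOC*, 2003.
9. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.
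10. B. Gärtner, J. Matoušek, L. Rüst, P. Škovroň. Violator spaces: structure and algorithms. *Discrete Appl. Math.* 156, 2008.
11. F. Granot, J. Skorin-Kapov. Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm. *Math. Program.* 46, 1990.
12. D. Hochbaum, S.-P. Hong. About strongly polynomial time algorithms for quadratic optimization over submodular constraints. *Math. Program.* 69, 1995.
13. R. Karp, R. Motwani, P. Raghavan. Deferred data structuring. *SIAM J. Comput.* 17, 1988.
14. P. Krokhmal, J. Palmquist, S. Uryasev. Portfolio optimization with conditional value-at-risk objective and constraints. *J. Risk* 4, 2002.
15. C. H. Lim, S. Wright. Efficient Bregman projections onto the permutahedron and related polytopes. *AISTATS*, 2016.
16. E. Luxenberg, D. Pérez-Piñeiro, S. Diamond, S. Boyd. An operator splitting method for large-scale CVaR-constrained quadratic programs. arXiv:2504.10814.
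17. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
18. N. Megiddo, A. Tamir. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* 13, 1993.
19. J. Pan, M. Yan. Fast projection onto the top-$k$-sum constraint. arXiv:2512.10255.
20. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.
21. H. Romeijn, R. Ahuja, J. Dempsey, A. Kumar, J. Li. A novel linear programming approach to fluence map optimization for intensity modulated radiation therapy treatment planning. *Phys. Med. Biol.* 48, 2003.
22. J. Roth, Y. Cui. On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set. arXiv:2310.07224.
23. W. Rytter. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theor. Comput. Sci.* 302, 2003.
24. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.
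25. B. Wu, C. Ding, D. Sun, K.-C. Toh. On the Moreau–Yosida regularization of the vector $k$-norm related functions. *SIAM J. Optim.* 24, 2014.
26. H. Wu, L. Ding. Efficient projection onto the intersection of structured polyhedra and a hyperplane. arXiv:2612.08427.

## A Preprocessing and KKT condition derivation

**The projection preserves order.** Suppose that $x$ is feasible, $a_q\ge a_h$ and $x_q<x_h$. Replace $x_q$ and $x_h$ by their weighted mean $\mu$. By Jensen's inequality and the minimum formula for $\mathrm T_{(k)}$, the vector remains feasible. The objective decreases by

$$
\tfrac12p_q(x_q-\mu)^2+\tfrac12p_h(x_h-\mu)^2+p_q(\mu-x_q)(a_q-a_h)>0 .
$$

Thus $a_q\ge a_h$ implies $x_q^\star\ge x_h^\star$. In particular, equal entries have equal projections. Splitting an entry into copies with the same total mass therefore leaves the problem unchanged.

**Preprocessing.** Sort the levels. The ratio $\mathrm T_{(k)}(x)/k$ is nonincreasing in $k$. So constraint $i$ implies constraint $j$ whenever $k_i\le k_j$ and $\rho_i\le\rho_j$. Deleting implied constraints one at a time gives distinct levels and (A2).

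Let $P=\sum_qp_q$ and $\Delta=(\max_qa_q-\min_j\rho_j)_+$. The vector $a-\Delta\mathbf 1$ is feasible, so $p_q(x_q^\star-a_q)^2\le P\Delta^2$. Every entry of $x^\star$ is therefore at least

$$
\underline a=\min_q\,(a_q-\Delta P/p_q).
$$

Append an entry with value $\underline a$ and mass $1$. The vector $(x^\star,\underline a)$ is feasible for the enlarged problem. It is also optimal, because deleting the new entry from any feasible vector leaves a feasible vector. Now $k_m$ is smaller than the total mass.

Finally, locate the middle level by weighted selection, which takes linear time using [2]. Split the entry that straddles this level, if there is one, and recurse on both sides. This establishes (A1) in $O(n\log(m+1))$ operations. At most $m+1$ entries have been added in all.

**KKT conditions.** By order preservation, $x^j(s)$ is nonincreasing. For nonincreasing $x$ we have $\mathrm T_{(k_i)}(x)=S_{n_i}(x)$. Thus $x^j(s)$ solves a strictly convex quadratic program with Lagrangian

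$$
\frac12\sum_qp_q(x_q-a_q-s)^2+\sum_{i\le j}\lambda_i\big(S_{n_i}(x)-r_i\big)-\sum_{q<n}\nu_q(x_q-x_{q+1}).
$$

With $\nu_0=\nu_n=0$, stationarity reads

$$
\nu_q-\nu_{q-1}=p_q\Big(x_q-a_q-s+\sum_{i\le j:\ n_i\ge q}\lambda_i\Big).
$$

Summation gives the formula in (2.2). Feasibility and complementary slackness give the remaining parts of (2.1)–(2.2). These conditions are necessary and sufficient because the constraints are linear. For fixed $\lambda$, the same computation shows that (2.2) characterizes the minimizer of the first two terms of the Lagrangian over nonincreasing vectors, as used in Lemma 4.
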